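# Global Pareto optimality in almost all multiobjective problems with thin ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a Banach space be ordered by a closed convex cone that is not a subspace. We call the cone *thin* if the origin lies in the weak closure of its positive functionals of norm one. In reflexive spaces these are exactly the cones that are not sequentially normally compact. We prove that a cone is thin if and only if, for almost every $C^3$ cost on a finite-dimensional ball (in the sense of prevalence), every point of the ball maximizes a strongly concave weighted sum of the objectives. For such a cost, every feasible point is a global Pareto solution under arbitrary geometric and equilibrium constraints. A related result holds on separable decision spaces for set-valued costs whose ranges satisfy an entropy or order bound. For the other cones we find the exact dimension threshold for this behavior of Pareto solutions. We also show that a separable Banach space is reflexive if and only if, for every ordering cone, the multiplier rule holds at the interior Pareto solutions of almost all $C^3$ problems in finitely many variables.

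*2020 Mathematics Subject Classification.* 90C29, 49J53, 90C33, 46B40, 28C20.

*Key words and phrases.* Multiobjective optimization, equilibrium constraints, nonsolid ordering cones, sufficient optimality conditions, sequential normal compactness, prevalence.

## 1. Introduction

We study global Pareto optimality when the ordering cone may have empty interior. Let $Z$ be a real Banach space and $\Theta\subset Z$ a closed convex cone. A point $\bar z\in\Xi\subset Z$ is *Pareto maximal*, written $\bar z\in\operatorname{Max}(\Xi;\Theta)$, if
$$\Xi\cap(\bar z+\Theta)=\{\bar z\}.$$
We consider the problem with *geometric constraints*
$$\Theta\text{-maximize } F(x)\quad\text{subject to } x\in\Omega, \tag{1.1}$$
where $F\colon X\rightrightarrows Z$ is set-valued, and the problem with *equilibrium constraints* (MOPEC)
$$\Theta\text{-maximize } f(x)\quad\text{subject to } 0\in G(x,y)+Q(x,y),\quad x\in\Omega, \tag{1.2}$$
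where $f$ is single-valued and $G,Q$ are set-valued. A *global maximizer* is a feasible decision, together with a value of the cost at it, such that this value is Pareto maximal among all feasible values.

There are two known ways to certify global maximality. The conventional one seeks a positive functional $z^*$ for which the weighted sum $\langle z^*,f\rangle$, or a Lagrangian, is concave and stationary at the candidate point; see [14]. The other imposes subdifferential conditions on a level set. It goes back to Hiriart-Urruty and Ledyaev [11] and Dutta [10], and Bao and Mordukhovich carried it over to multiobjective problems in [3, 4]. The aim of [4] is to treat Pareto solutions of (1.1) and (1.2) without assuming $\operatorname{int}\Theta\ne\emptyset$. That paper ends by asking how the two approaches can be unified and which sufficient conditions are the most appropriate.

The usual substitute for interiority in this theory is sequential normal compactness (SNC) of the cone [2, 18]. The positive cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, do not have it. We answer the question of [4] for almost all smooth finite-dimensional problems ordered by cones of this kind, and we determine exactly which cones the answer applies to.

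The deciding property, which we call *thinness*, is that $0$ belongs to the closure of the positive unit functionals in the weak topology $\sigma(Z^*,Z^{**})$. Assume that $\Theta$ is not a subspace, and understand "almost every" in the sense of prevalence [6, 12]. Our results are as follows.

- The cone is thin if and only if, for almost every $C^3$ cost on the unit ball of $\mathbb R^n$, the positive weighted sums of the objectives are $C^2$-dense among all scalar functions. The conventional sufficient condition then holds at **every** feasible point of every MOPEC on that ball with this cost. The nondegeneracy hypothesis of the level-set approach fails throughout the interior of the ball (Theorem 5.1 and Remark 5.2).
- For a thin cone and a separable decision space, one distribution of compact linear perturbations makes all distinct decisions incomparable almost surely. It works for every set-valued cost whose range obeys a prescribed entropy bound or is order bounded. It can be Gaussian when $Z$ is superreflexive (Theorem 4.1).
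- If the cone is not thin, its closed span has finite codimension $d$. Then almost every $C^1$ cost in $n$ variables makes all points maximizers if and only if $d\ge 2n+1$ (Theorem 5.3).
- A separable space $Z$ is reflexive if and only if, for every ordering cone and every $n$, almost every $C^3$ cost satisfies the multiplier rule at all its interior maximizers (Corollary 5.4).

Thus, for thin cones, the smooth finite-dimensional problems in which Pareto optimality excludes any feasible point form a negligible set. We do not settle the unification question for solid cones such as $\mathbb R^m_+$.

The closest earlier results concern the size of a single convex set. Matoušková [16] proved that closed convex sets with empty interior in separable reflexive spaces are Haar null. Matoušková and Stegall [17] showed that this fails in every nonreflexive separable space. Ravasini [20] proved that a closed convex set in a separable space is Haar null exactly when its weak\* closure in the bidual has empty interior. These results make one prescribed pair of outcomes incomparable almost surely. Global optimality of all feasible points requires uncountably many comparisons at once, and Theorem 5.3 shows that Haar nullity of the cone is not enough for this.

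Density theorems of Arrow–Barankin–Blackwell type (see [7]) approximate the efficient points of a fixed convex set by positively supported ones. Generic well-posedness of vector problems is studied in [21]. Here we obtain exact support at every point, with no convexity of the data.

Section 2 collects the definitions. Section 3 characterizes thin cones through a Dvoretzky–Rogers theorem for cones. Section 4 applies this to problem (1.1). Section 5 treats problem (1.2) and shows that the assumptions are sharp. Section 6 lists open questions.

## 2. Tools of variational analysis and measure theory

All spaces are real Banach spaces. We write $\mathbb B$ for the closed unit ball of the space in question and $\mathbb B_n$ for that of $\mathbb R^n$. Our *standing assumption* is:

**(H)** $\Theta\subset Z$ is a closed convex cone, and there is $\bar\theta\in\Theta\setminus(-\Theta)$.

The elements of the dual cone
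$$\Theta^+:=\{z^*\in Z^*\mid \langle z^*,\theta\rangle\ge0\ \text{ for all }\theta\in\Theta\}$$
are called *weights*. Put
$$\Sigma:=\{z^*\in\Theta^+\mid\|z^*\|=1\},\qquad Z_0:=\operatorname{cl}(\Theta-\Theta),\qquad d:=\operatorname{codim}Z_0 .$$
Order intervals are denoted by $[-e,e]:=(-e+\Theta)\cap(e-\Theta)$. When $d<\infty$, we fix a complement $E$ of $Z_0$ and the projection $\pi\colon Z\to E$ with kernel $Z_0$.

The cone $\Theta$ is *SNC at the origin* if $\Sigma$ contains no weak\* null sequence; for convex cones this is the definition in [18]. It is *compactly epi-Lipschitzian* (CEL) if $d<\infty$ and $\Theta$ has nonempty interior relative to $Z_0$. We take this characterization from [5] as the definition.

**Definition 2.1 (thin cones).** The cone $\Theta$ is *thin* if $0$ belongs to the closure of $\Sigma$ in the topology $\sigma(Z^*,Z^{**})$.

If $\Theta$ is CEL, the norm of a weight is controlled by its values at a relative interior point of $\Theta$ and on a basis of $E$. Hence a CEL cone is SNC and is not thin.

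The positive cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, are thin, since unit weights with disjoint supports form a weakly null sequence. The positive cone of $c_0$ is not SNC. It is not thin either, because $(1,1,\dots)\in\ell^\infty$ equals $1$ on $\Sigma$.

A Borel subset of a Banach space is *shy*, or Haar null, if some compactly supported Borel probability measure vanishes on all its translates [6, 12]. A property holds for *almost every* element if it holds outside a shy set. In finite dimensions this has its usual Lebesgue meaning. A set is *compactivorous* if it contains a translate of every compact set. Such a set is contained in no shy set.

Let $\operatorname{cov}(A,\varepsilon)$ be the least number of closed $\varepsilon$-balls centered in $A$ that cover $A$. An *entropy bound* is an arbitrary function $\kappa\colon(0,1]\to[1,\infty)$. A set $A\subset Z$ is *$\kappa$-small* if, for some constant $C$,
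$$\operatorname{cov}(A,\varepsilon)\le C\kappa(\varepsilon)\quad\text{for all }\varepsilon\in(0,1].$$
We use the following elementary facts.

- Finite sets and finite unions of $\kappa$-small sets are $\kappa$-small.
- Every compact set is $\kappa$-small for some $\kappa$.
- Lipschitz images of $\mathbb B_n$ are $\kappa$-small for $\kappa(\varepsilon)=\varepsilon^{-n}$.
- Given nonempty compact metric spaces $P_1,P_2,\dots$, all their Hölder images are $\kappa$-small for $\kappa(\varepsilon)=\sum_{i\le1/\varepsilon}\operatorname{cov}\big(P_i,\exp(-1/\varepsilon)\big)$.

**Definition 2.2 (free vectors).** A vector $\xi\in Z$ is *free over* a bounded set $A$ if, for each $\varepsilon>0$ and each $\sigma\in\{-1,1\}$, there is $z^*\in\Theta^+$ with
$$\langle z^*,\xi\rangle=\sigma\quad\text{and}\quad |z^*|_A:=\sup_{a\in A}|\langle z^*,a\rangle|<\varepsilon .$$

For fixed $\varepsilon$ and $\sigma$, this says that $|z^*|_A<\varepsilon\sigma\langle z^*,\xi\rangle$ for some weight. That is an open condition on $\xi$ and on $A$ in the Hausdorff distance. Freeness is therefore a Borel condition, which justifies the uses of Fubini's theorem below.

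## 3. Characterizations of thin ordering cones

The next theorem is the basis of the paper. In (c), the measure is chosen before the set $A$, and the entropy bound may grow arbitrarily fast.

**Theorem 3.1 (characterizations of thinness).** *Under* (H) *the following are equivalent.*

(a) *$\Theta$ is thin.*

(b) *For every $\delta>0$ there are $z_1^*,\dots,z_m^*\in\Sigma$ and $p_1,\dots,p_m\ge0$ with sum $1$ such that*
$$\sum_{j=1}^m p_j|\langle z_j^*,z\rangle|\le\delta\|z\|\quad\text{for all }z\in Z. \tag{3.1}$$

(c) *For every entropy bound $\kappa$ there is a compactly supported Borel probability measure $\mu$ on $Z$ such that, for each $\kappa$-small set $A$, $\mu$-almost every vector is free over $A$.*

(d) *Either $d=\infty$, or some compact subset of $Z_0$ lies in no order interval.*

*If these conditions hold and $Z$ is superreflexive, then for every $\kappa$ there is also a centered Gaussian measure with the almost-everywhere property in* (c).

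*Proof.* **Step 1: (a)$\Rightarrow$(b).** Suppose that (b) fails for some $\delta$. Give the unit ball $\mathbb B^{**}$ of $Z^{**}$ its weak\* topology. In $C(\mathbb B^{**})$, the convex hull of the functions $|\langle z^*,\cdot\rangle|$, $z^*\in\Sigma$, misses the open convex set $\{u\mid\max u<\delta\}$. Separation gives a Radon probability measure $\nu$ on $\mathbb B^{**}$ such that
$$\delta\|z^*\|\le\int|\langle z^*,w\rangle|\,d\nu(w)\quad\text{for all }z^*\in\Theta^+. \tag{3.2}$$

Let $J\colon Z^*\to L^2(\nu)$ be the natural operator, so $\|J\|\le1$. Fix $m$. For each $u^*\in Z^*$, the functional $z^*\mapsto\langle Ju^*,Jz^*\rangle$ belongs to $Z^{**}$. By thinness we can therefore choose $z_1^*,\dots,z_m^*\in\Sigma$ successively so that
$$|\langle Jz_i^*,Jz_j^*\rangle|\le1/m\quad\text{for }i\ne j.$$
Every sum over a subset $I\subset\{1,\dots,m\}$ is again a weight. Hence (3.2) gives
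$$\delta\Big\|\sum_{j\in I}z_j^*\Big\|\le\Big\|J\sum_{j\in I}z_j^*\Big\|\le\sqrt{2m}.$$
For $w\in\mathbb B^{**}$, split the indices according to the sign of $\langle z_j^*,w\rangle$. This yields
$$\sum_{j=1}^m|\langle z_j^*,w\rangle|\le 2\sqrt{2m}/\delta.$$
Integrating and using (3.2) again, we get $m\delta\le2\sqrt{2m}/\delta$. This is false for $m>8\delta^{-4}$.

**Step 2: random pairs.** Assume (b). We claim that, for each entropy bound $\kappa$ and each $\delta\in(0,1)$, there is a random pair $(w^*,\eta)\in\Theta^+\times Z$ with
$$\mathbb E\|\eta\|\le2,\qquad \mathbb E|\langle w^*,\eta\rangle-1|\le\delta,\qquad \mathbb E|w^*|_A\le\delta \tag{3.3}$$
for all $A\subset\mathbb B$ satisfying $\operatorname{cov}(A,\cdot)\le\kappa$.

Apply (b) with $\delta':=\delta/(2\kappa(\delta/2))$. Choose $\eta_j$ with $\|\eta_j\|\le2$ and $\langle z_j^*,\eta_j\rangle=1$, and let $(w^*,\eta)=(z_j^*,\eta_j)$ with probability $p_j$. The first two requirements are clear. A $\delta/2$-net of $A$ gives
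$$\mathbb E|w^*|_A\le\delta/2+\kappa(\delta/2)\delta'=\delta.$$
Note that (3.3), applied to singletons, always implies $\mathbb E|\langle w^*,z\rangle|\le\delta\|z\|$ for all $z$.

**Step 3: (b)$\Rightarrow$(c).** Take independent pairs $(w_k^*,\eta_k)$, $k\ge1$, satisfying (3.3) for the entropy bound $k\kappa$ and $\delta=4^{-k}$. Let $\mu$ be the law of
$$\xi:=\sum_{k\ge1}(-2)^{-k}\eta_k .$$
For the pairs of Step 2, each $\eta_k$ takes finitely many values in $2\mathbb B$, so $\mu$ has compact support.

Let $A$ be $\kappa$-small. For large $k$ we have $A/k\subset\mathbb B$ and $\operatorname{cov}(A/k,\cdot)\le k\kappa$. Thus $\mathbb E|w_k^*|_A\le k4^{-k}$.

The vector $\zeta_k:=\xi-(-2)^{-k}\eta_k$ is independent of $w_k^*$, and $\mathbb E\|\zeta_k\|\le2$. Hence $\mathbb E|\langle w_k^*,\zeta_k\rangle|\le2\cdot4^{-k}$. For large $k$ it follows that
$$\mathbb E\Big(|2^kw_k^*|_A+\big|\langle2^kw_k^*,\xi\rangle-(-1)^k\big|\Big)\le(k+3)2^{-k}.$$
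These bounds are summable, so the expression in parentheses tends to zero almost surely. Normalizing the weights $2^kw_k^*$ along even and along odd $k$ shows that $\xi$ is almost surely free over $A$.

**Step 4: (c)$\Rightarrow$(d).** Suppose that (d) fails, and let $\mu$ have compact support $K$. Then $(I-\pi)K\subset[-e,e]$ for some $e$. Let $A$ consist of $e$ and a basis of $E$. There is $C$ such that
$$|\langle z^*,\xi\rangle|\le C|z^*|_A\quad\text{for all }\xi\in K,\ z^*\in\Theta^+.$$
No vector of $K$ is free over the finite set $A$, so (c) fails.

**Step 5: (d)$\Rightarrow$(a).** Suppose that $\Theta$ is not thin. Then there is a bounded linear map $R\colon Z^*\to\mathbb R^m$ with
$$\|z^*\|\le\|Rz^*\|\quad\text{for all }z^*\in\Theta^+. \tag{3.4}$$
It is injective on $L:=\Theta^+\cap(-\Theta^+)=Z_0^\perp$, so $d\le m$.

We show that the closed convex cone $P:=\operatorname{cl}R(\Theta^+)$ has lineality space $R(L)$. Suppose that $Ru_k^*\to v$ and $Rv_l^*\to-v$ for weights $u_k^*,v_l^*$. By (3.4), $u_k^*+v_l^*\to0$ as $k,l\to\infty$. Hence $(u_k^*)$ is a Cauchy sequence whose limit lies in $L$, and $v\in R(L)$.

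The closed cone $P/R(L)$ is thus pointed. So there is a linear form $\ell$ vanishing on $R(L)$ such that $\ell(v)\ge\operatorname{dist}(v,R(L))$ on $P$. Since $\Theta^++L=\Theta^+$, inequality (3.4) gives
$$\|z^*|_{Z_0}\|=\operatorname{dist}(z^*,L)\le\ell(Rz^*)\quad\text{for all }z^*\in\Theta^+. \tag{3.5}$$
The form $\ell\circ R$ vanishes on $L$ and therefore defines an element $w\in Z_0^{**}$. Put $\gamma:=\|w\|$. By (3.5) and the Hahn–Banach theorem, any finitely many positive functionals on $Z_0$ satisfy
$$\sum_j\|z_j^*\|\le\gamma\Big\|\sum_jz_j^*\Big\|. \tag{3.6}$$

We now work in $Z_0$. Every tuple $(v_1,\dots,v_k)$ of vectors in $r\mathbb B$ belongs to the closure of the convex set
$$\{(e-\theta_1,\dots,e-\theta_k)\mid\|e\|\le\gamma r,\ \theta_j\in\Theta\}.$$
Otherwise separation would give positive functionals with $\sum_j\langle z_j^*,v_j\rangle>\gamma r\|\sum_jz_j^*\|$, contrary to (3.6).

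Let $K\subset r\mathbb B$ be compact, with a finite $r/4$-net $\{v_j\}\subset K$. Choose $e_1$ and $\theta_j\in\Theta$ with $\|e_1\|\le\gamma r$ and $\|v_j-e_1+\theta_j\|\le r/4$. Then $K\subset e_1-\Theta+K_1$, where
$$K_1:=\bigcup_j\Big(\big(K\cap(v_j+\tfrac r4\mathbb B)\big)-e_1+\theta_j\Big)$$
is a compact subset of $\frac r2\mathbb B$. Repeating the construction gives vectors $e_k$ with $\|e_k\|\le2^{1-k}\gamma r$. Since $\Theta$ is closed, $K\subset e-\Theta$ for $e:=\sum_ke_k$. Applied to $K\cup(-K)$, this puts $K$ in an order interval. Thus (d) fails.

**Step 6: the Gaussian case.** Let $Z$ be superreflexive and $\Theta$ thin. By Step 3, it suffices to construct a pair satisfying (3.3) with $\eta$ centered Gaussian. By reflexivity, $\Sigma$ contains a weakly null sequence. Let $g_1,g_2,\dots$ be independent standard normal variables. We use three known facts.

- By the Brunel–Sucheston theorem (see [1, Chapter 11]), a normalized weakly null sequence has, for each $m$, terms $z_1^*,\dots,z_m^*$ such that, for all choices of signs,
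$$\lambda/3\le\Big\|\sum_j\pm z_j^*\Big\|\le3\lambda,\qquad\text{where }\lambda:=\Big\|\sum_jz_j^*\Big\|.$$
- The space $Z^*$ has finite cotype, so $\lambda\to\infty$ as $m\to\infty$.
- By Pisier's theorem [19], $Z$ is $K$-convex. Thus there is $c_0>0$ such that, for any finite family $(z_j^*)$, there are $v_j\in Z$ with $\mathbb E\|\sum g_jv_j\|^2\le1$ and $\sum\langle z_j^*,v_j\rangle\ge c_0\,\mathbb E\|\sum g_jz_j^*\|$.

Put $\eta:=\sum g_jv_j$ and $M_{ij}:=\langle z_i^*,v_j\rangle$. Gaussian averages dominate Rademacher averages up to a constant, so $\sum_jM_{jj}\ge c\lambda$ with $c>0$ independent of $m$. Moreover,
$$\sum_i\langle z_i^*,z\rangle^2\le\|z\|\sum_i|\langle z_i^*,z\rangle|\le3\lambda\|z\|^2. \tag{3.7}$$
Taking $z=\eta$ and expectations gives $\sum_{i,j}M_{ij}^2\le3\lambda$.

For $s>0$ let $\rho:=\mathbb P(g_1>s)$, and define
$$b:=\mathbb E\big[g_1\mathbf 1_{\{g_1>s\}}\big]\sum_jM_{jj}\ge cs\rho\lambda,\qquad w^*:=\frac1b\sum_j\mathbf 1_{\{g_j>s\}}z_j^*\in\Theta^+ .$$
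Then $\|\mathbb Ew^*\|\le1/(cs)$ and $\|w^*\|\le3/(cs\rho)$. By (3.7), the variance of $\langle w^*,z\rangle$ is at most $3\lambda/b^2$ for $z\in\mathbb B$. For $A$ as in (3.3), an $\varepsilon$-net therefore gives
$$\mathbb E|w^*|_A\le\frac1{cs}+\frac{6\varepsilon}{cs\rho}+\kappa(\varepsilon)\frac{\sqrt{3\lambda}}b. \tag{3.8}$$

With $y_i:=\mathbf 1_{\{g_i>s\}}-\rho$ we have
$$\langle w^*,\eta\rangle=\langle\mathbb Ew^*,\eta\rangle+\frac1b\sum_{i,j}M_{ij}y_ig_j .$$
The double sum has mean $b$. Each $y_ig_j$ has variance at most $1$, and $y_ig_j$ and $y_kg_l$ are uncorrelated unless $\{i,j\}=\{k,l\}$. The variance of the double sum is therefore at most $2\sum M_{ij}^2\le6\lambda$. Hence
$$\mathbb E|\langle w^*,\eta\rangle-1|\le\frac1{cs}+\frac{\sqrt{6\lambda}}b. \tag{3.9}$$
Choose first $s$ large, then $\varepsilon$ small, and finally $m$ large. Estimates (3.8) and (3.9) give (3.3). $\square$

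**Corollary 3.2 (reflexive spaces).** *If $Z$ is reflexive, then $\Theta$ is thin if and only if it is not SNC at the origin, and if and only if it is not CEL.*

*Proof.* If $\Theta$ is thin, the bounded set $\Sigma$ contains a weakly null sequence. So $\Theta$ is neither SNC nor CEL. If $\Theta$ is not thin, the element $w$ from Step 5 lies in $Z_0$. By (3.5) and the bipolar theorem, $w+(\mathbb B\cap Z_0)\subset\Theta$. So $\Theta$ is CEL, and hence SNC. $\square$

**Remark 3.3 (comparisons with previous results).**

(i) Concatenate the families $(p_jz_j^*)$ from (3.1) for $\delta=2^{-k}$, $k\ge1$. The result is a series of weights that converges unconditionally but not absolutely. Thus (a)$\Rightarrow$(b) is a Dvoretzky–Rogers theorem for cones. Inequality (3.2) is Pietsch's domination argument restricted to a cone; see [8] for both classical results.

(ii) Step 5 is essentially known and is included for completeness. Its first half is a conic form of the Lin–Lin–Troyanski theorem [15]. Order boundedness of compact sets was studied by Wickstead [23].

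(iii) Infinite convolutions of finitely supported measures were used in [16, 17] to prove that a set is Haar null. Assertion (c) gives more: one measure vanishes on $\Theta+\operatorname{span}A$ for all sets $A$ of arbitrary prescribed entropy.

## 4. Global optimality in set-valued optimization with geometric constraints

We say that $F\colon X\rightrightarrows Z$ is *$\kappa$-dominated* if
$$F(X)\subset(V+\Theta)\cap(V-\Theta), \tag{4.1}$$
where $V$ is the linear span of countably many $\kappa$-small sets. Neither continuity nor convexity of $F$ is required.

**Theorem 4.1 (global maximizers under linear perturbations).** *Assume* (H). *Let $X\ne\{0\}$ be separable and let $\kappa$ be an entropy bound. Then $\Theta$ is thin if and only if there is a compactly supported Borel probability measure $\nu$ on the space of compact operators $X\to Z$ with the following property.*

*For every $\kappa$-dominated $F$ and $\nu$-almost every $T$,*
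$$\big(F(x')+Tx'\big)\cap\big(F(x)+Tx+\Theta\big)=\emptyset\quad\text{for all }x\ne x'. \tag{4.2}$$

*Whenever* (4.2) *holds, for all $\Omega\subset X$, $\bar x\in\Omega$ and $\bar z\in F(\bar x)$ we have*
$$(\bar x,\bar z+T\bar x)\text{ is a global maximizer of }F+T\text{ over }\Omega\iff\bar z\in\operatorname{Max}(F(\bar x);\Theta). \tag{4.3}$$
*If $\Theta$ is thin and $Z$ is superreflexive, a Gaussian measure $\nu$ can be used instead.*

*Proof.* Let $\Theta$ be thin. Enlarging $\kappa$, assume that $\kappa(\varepsilon)\ge1/\varepsilon$. Take independent vectors $\xi_1,\xi_2,\dots$ with the law $\mu$ from Theorem 3.1, and unit functionals $x_1^*,x_2^*,\dots$ separating the points of $X$. Let $\nu$ be the law of
$$Tx:=\sum_{i\ge1}2^{-i}\langle x_i^*,x\rangle\,\xi_i .$$
It is compactly supported or Gaussian when $\mu$ is.

Write $V=\bigcup_l\operatorname{span}A_l$ in (4.1), with $\kappa$-small sets $A_1\subset A_2\subset\cdots$. Almost surely $\|\xi_j\|\le2^{j/4}$ for large $j$. The set
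$$D_i:=\{2^{-j/2}\xi_j\mid j\ne i\}$$
then has covering numbers $O(1+\log(1/\varepsilon))$, so it is $\kappa$-small. It is also independent of $\xi_i$. By Theorem 3.1 and Fubini's theorem, almost surely $\xi_i$ is free over $A_l\cup D_i$ for all $i$ and $l$.

Fix such an outcome. We claim that
$$Tx\notin V+\Theta\quad\text{for all }x\ne0. \tag{4.4}$$
Let $v\in\operatorname{span}A_l$, and choose $i$ with $\langle x_i^*,x\rangle\ne0$. For each $\varepsilon>0$ there is a weight $z^*$ with
$$\langle z^*,\xi_i\rangle=-\operatorname{sign}\langle x_i^*,x\rangle\quad\text{and}\quad|z^*|_{A_l\cup D_i}<\varepsilon.$$
With a constant $C_v$ independent of $\varepsilon$, we get
$$\langle z^*,Tx-v\rangle\le-2^{-i}|\langle x_i^*,x\rangle|+3\varepsilon\|x\|+C_v\varepsilon .$$
This is negative for small $\varepsilon$. Hence $Tx-v\notin\Theta$, which proves (4.4).

If (4.2) failed, there would be $x\ne x'$, $z\in F(x)$ and $z'\in F(x')$ with
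$$T(x'-x)\in z-z'+\Theta\subset V+\Theta,$$
contrary to (4.4). By (4.2), an outcome at $\bar x$ can be dominated only by another outcome at $\bar x$. This gives (4.3).

Conversely, suppose that $\Theta$ is not thin, and let $\nu$ have compact support $\mathcal T$. Fix $x_0\ne0$. By Theorem 3.1(d), there is $e$ with $(I-\pi)Tx_0\in[-e,e]$ for all $T\in\mathcal T$. Put $F(x_0):=e+\bar\theta+E$, and $F(x):=\{0\}$ for $x\ne x_0$. This mapping has finite-dimensional range, so it is $\kappa$-dominated. For every $T\in\mathcal T$, the set $F(x_0)+Tx_0$ meets $\bar\theta+\Theta$. Hence both (4.2) and (4.3) fail at the origin. $\square$

**Remark 4.2 (on the assumptions of Theorem 4.1).**

(i) Every order bounded cost is $\kappa$-dominated for every $\kappa$. For the positive cone of $L^p[0,1]$, so is every mapping with values in $L^\infty[0,1]$. The feasible set need not be compact.

(ii) Given a $\sigma$-compact set $K\subset X$, one $\kappa$ serves for all locally Hölder costs on $K$. For $X=\mathbb R^n$, one measure therefore serves for all locally Lipschitz costs. When the cost is single-valued, (4.3) says that every feasible point is a global maximizer.

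(iii) Property (4.4) is unchanged when $T$ is multiplied by a positive number. The perturbations may therefore be arbitrarily small.

(iv) Some restriction on the range is necessary. If $X=Z$ and $F$ is the identity, then $F+T$ is onto for $\|T\|<1$ and has no maximizer over $X$.

## 5. Global optimality for multiobjective problems with equilibrium constraints

We now consider (1.2) with $\Omega\subset\mathbb B_n$. Its feasible set is
$$S:=\{x\in\Omega\mid 0\in G(x,y)+Q(x,y)\ \text{for some }y\}.$$
The mappings $G$ and $Q$, and the spaces of the variable $y$ and of their values, are arbitrary. The space $C^r(\mathbb B_n;Z)$ carries the maximum of the uniform norms of the partial derivatives of order at most $r$.

**Theorem 5.1 (sufficient conditions for almost all MOPEC).** *Assume* (H), *and fix integers $n\ge1$ and $r\ge3$. The following are equivalent.*

(a) *$\Theta$ is thin.*

(b) *For almost every $f\in C^r(\mathbb B_n;Z)$, the weighted sums $\langle z^*,f\rangle$, $z^*\in\Theta^+$, are dense in $C^{r-1}(\mathbb B_n;\mathbb R)$.*

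(c) *For almost every $f\in C^r(\mathbb B_n;Z)$, each $\bar x\in\mathbb B_n$ admits a weight $z^*$ such that*
$$\nabla\langle z^*,f\rangle(\bar x)=0\quad\text{and}\quad\nabla^2\langle z^*,f\rangle\preceq-I\ \text{ on }\mathbb B_n. \tag{5.1}$$

(d) *For almost every $f\in C^r(\mathbb B_n;Z)$, the origin is the unique maximizer over $\mathbb B_n$ of some weighted sum.*

*Every $f$ with the density property in* (b) *satisfies* (5.1) *at all points, with weights from the convex hull of $n+1$ fixed ones. For such $f$ there is also $c>0$ with*
$$\operatorname{dist}\big(f(x)-f(\bar x),\Theta\big)\ge c\|x-\bar x\|\quad\text{for all }x,\bar x\in\mathbb B_n. \tag{5.2}$$
*In particular, for all $G$, $Q$ and $\Omega\subset\mathbb B_n$, every $\bar x\in S$ is then a global Pareto maximizer of* (1.2).

*Proof.* **(a)$\Rightarrow$(b).** Let $h_1,h_2,\dots$ be the monomials, normalized in $C^r$. Their span is dense in $C^{r-1}$. The weighted sums of a cost form a convex cone, so they are dense exactly when their closure contains every $\pm h_i$. The costs with this property form a $G_\delta$ set.

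Take independent vectors $\xi_i$ with the law from Theorem 3.1(c) for $\kappa(\varepsilon)=\varepsilon^{-n}$, and put
$$g:=\sum_i2^{-i}h_i\xi_i.$$
The law of $g$ has compact support in $C^r(\mathbb B_n;Z)$.

Fix $f$ and $i$, and condition on the vectors $\xi_j$, $j\ne i$. The partial derivatives of order at most $r-1$ of
$$f_i:=f+\sum_{j\ne i}2^{-j}h_j\xi_j$$
are Lipschitz. The union $A$ of their ranges is therefore $\kappa$-small, and $\xi_i$ is almost surely free over $A$. So there are weights with $\langle z^*,\xi_i\rangle=\pm2^i$ and $|z^*|_A$ arbitrarily small. For these weights,
$$\|\langle z^*,f+g\rangle\mp h_i\|_{C^{r-1}}=\|\langle z^*,f_i\rangle\|_{C^{r-1}}=|z^*|_A .$$
Thus $f+g$ almost surely has the density property. Since $f$ was arbitrary, (b) follows.

**(b)$\Rightarrow$(c), and the last assertions.** Let $f$ have the density property. Choose $c_0,\dots,c_n\in\mathbb R^n$ whose convex hull contains $2\mathbb B_n$. Choose weights $z_i^*$ such that the gradient and Hessian of $\varphi_i:=\langle z_i^*,f\rangle$ differ from those of $-\|x-c_i\|^2$ by at most $1$ in norm on $\mathbb B_n$. Then $\nabla^2\varphi_i\preceq-I$. For every $\bar x\in\mathbb B_n$ and every unit vector $u$,
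$$\max_i\langle\nabla\varphi_i(\bar x),u\rangle\ge4-2-1=1. \tag{5.3}$$
By separation, $0$ is a convex combination of the gradients $\nabla\varphi_i(\bar x)$. The same combination of the $z_i^*$ satisfies (5.1).

For $x\ne\bar x$, apply (5.3) with $u=(\bar x-x)/\|\bar x-x\|$. Concavity gives an index $i$ with $\varphi_i(\bar x)-\varphi_i(x)\ge\|x-\bar x\|$. Since $z_i^*$ is nonnegative on $\Theta$, estimate (5.2) holds with $c:=1/\max_i\|z_i^*\|$. It implies global maximality over every subset of $\mathbb B_n$.

**(c)$\Rightarrow$(d)** is immediate.

**(d)$\Rightarrow$(a).** Suppose that $\Theta$ is not thin, and let $\mathcal K\subset C^r(\mathbb B_n;Z)$ be compact and nonempty. By Theorem 3.1(d), $d<\infty$ and there is $e\in\Theta$ with
$$(I-\pi)\big(g(x)-g(x')\big)\in[-e,e]\quad\text{for all }g\in\mathcal K,\ x,x'\in\mathbb B_n. \tag{5.4}$$
Choose distinct nonzero points $b_0,\dots,b_d\in\mathbb B_n$. Choose polynomials $h\colon\mathbb R^n\to E$ and $\chi\colon\mathbb R^n\to\mathbb R$ that vanish at $0$, such that $\chi(b_i)=1$ and the $h(b_i)$ span a simplex with $0$ in its interior relative to $E$. Put
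$$f_0:=th+\chi\,(e+\bar\theta).$$
Take $t$ so large that, for every $f\in f_0+\mathcal K$, some convex combination of the vectors $\pi(f(b_i)-f(0))$ is zero. With its coefficients $\alpha_i$, inclusion (5.4) gives
$$\sum_i\alpha_i\big(f(b_i)-f(0)\big)\in\bar\theta+\Theta .$$
So no weighted sum of $f$ has a unique maximum at $0$. The costs that violate the property in (d) thus form a compactivorous set. $\square$

**Remark 5.2 (comparison of the two approaches).**

(i) Condition (5.1) is the conventional sufficient condition with a strongly concave Lagrangian and zero constraint multipliers. No constraint qualification is involved.

(ii) The weights can be taken in $z_\sharp^*+\Theta^+$ for any prescribed weight $z_\sharp^*$. It suffices to approximate $-\|x-c_i\|^2-\langle z_\sharp^*,f\rangle$ in the proof. So they can be strictly positive whenever a strictly positive weight exists.

(iii) For smooth $f$, the basic subdifferential used in [4] is
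$$\partial f(u)=\{\nabla\langle z^*,f\rangle(u)\mid z^*\in\Sigma\}.$$
The level-set approach requires $0\notin\partial f(u)+N(u;\Omega)$, where $N$ is the limiting normal cone; see [4, (3.3)]. For a thin cone and almost every cost, (5.1) violates this at every feasible $u$ in the interior of $\mathbb B_n$.

We next describe the cones that are not thin.

**Theorem 5.3 (cones that are not thin).** *Assume* (H), *let $\Theta$ not be thin, and let $r\ge1$.*

(i) *If $d\ge2n+1$, then for almost every $f\in C^r(\mathbb B_n;Z)$ all points of $\mathbb B_n$ are global Pareto maximizers over $\mathbb B_n$. If $d\le2n$, the costs for which this fails form a compactivorous set.*

(ii) *Suppose also that $Z$ is separable, $\Theta$ is not CEL, and $n\ge d+1$. Then there is a compactivorous set of costs for which $0$ is a global Pareto maximizer over $\mathbb B_n$, while $\nabla\langle z^*,f\rangle(0)\ne0$ for every nonzero weight $z^*$.*

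*Proof.* (i) Let $d\ge2n+1$. We use Whitney's dimension count, as in [22]. It suffices to show that $\pi f+T$ is injective for Lebesgue almost every linear map $T\colon\mathbb R^n\to E$.

Suppose that $T(x-x')=\pi f(x')-\pi f(x)$ and $x_i\ne x_i'$. With the other columns of $T$ fixed, its $i$th column is a locally Lipschitz function of $(x,x')$. It therefore lies in a null subset of $E$, because $2n<d$. Fubini's theorem finishes this case.

Let $d\le2n$. Take a nonempty compact set $\mathcal K$ of costs, and choose $e$ as in (5.4). Fix interior points $a\ne b$ of $\mathbb B_n$. Choose a polynomial $h\colon\mathbb R^n\to E$ such that $(x,x')\mapsto h(x)-h(x')$ vanishes at $(a,b)$ and has surjective derivative there. Let $\chi$ be smooth, equal to $1$ near $a$ and to $0$ near $b$, and put $f_0:=th+\chi\,(e+\bar\theta)$.

For large $t$, Brouwer's theorem shows that every $f\in f_0+\mathcal K$ admits $x$ near $a$ and $x'$ near $b$ with $\pi f(x)=\pi f(x')$. By (5.4),
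$$f(x)-f(x')\in\bar\theta+\Theta\subset\Theta\setminus\{0\}.$$
So $x'$ is not a maximizer.

(ii) Given a nonempty compact set $\mathcal K$, use Theorem 3.1(d) to choose $e\in\Theta$ such that:

- inclusion (5.4) holds;
- $[-e,e]$ contains all vectors $2(I-\pi)\partial_ig(0)$ with $g\in\mathcal K$;
- $[-e,e]$ contains a null sequence with dense span in $Z_0$.

Since $\Theta$ has no interior in $Z_0$, the set $\Theta+\mathbb Re=\bigcup_k(\Theta-ke)$ is meager there. Choose $v\in Z_0$ outside it. With a basis $u_1,\dots,u_d$ of $E$, put
$$f_0(x):=t\sum_{i=1}^dx_iu_i+x_{d+1}e+\|x\|^2v,\qquad f:=f_0+g,\quad g\in\mathcal K .$$
If $f(x)-f(0)\in\Theta$, then applying $I-\pi$ and using (5.4) gives $\|x\|^2v\in\Theta+\mathbb Re$. Hence $x=0$, and the origin is a global maximizer.

Suppose that $\nabla\langle z^*,f\rangle(0)=0$ for a weight $z^*$. Put $s:=\langle z^*,e\rangle$ and $q:=\max_i|\langle z^*,u_i\rangle|$, with $q:=0$ if $d=0$. There is a constant $M$, independent of $t$, $g$ and $z^*$, such that
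$$|\langle z^*,\partial_ig(0)\rangle|\le s/2+Mq\quad\text{for all }i.$$
The equation for the variable $x_{d+1}$ gives $s\le2Mq$. The equations for $x_1,\dots,x_d$ give $tq\le s/2+Mq\le2Mq$. For $t>2M$ we obtain $q=s=0$. Then $z^*$ vanishes on $E$ and on $[-e,e]$, so $z^*=0$. $\square$

Say that the *multiplier rule holds almost always* for $\Theta$ if the following is true for every $n$ and almost every $f\in C^3(\mathbb B_n;Z)$: each interior point of $\mathbb B_n$ that is a global Pareto maximizer over $\mathbb B_n$ is a critical point of $\langle z^*,f\rangle$ for some nonzero weight $z^*$.

**Corollary 5.4 (multiplier rules and reflexivity).** *Let $Z$ be separable. For a cone satisfying* (H), *the multiplier rule holds almost always if and only if the cone is CEL or thin. It holds almost always for all such cones if and only if $Z$ is reflexive.*

*Proof.* Theorem 5.1 gives the rule for thin cones. Theorem 5.3(ii) refutes it for cones that are neither thin nor CEL.

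For CEL cones the rule holds for every cost, by the following classical argument. Let $\bar x$ be an interior maximizer, and let $W$ be the range of $\nabla f(\bar x)$. If $Z_0+W\ne Z$, a nonzero functional annihilating $Z_0+W$ is the required weight.

Otherwise $\pi\nabla f(\bar x)$ is onto $E$, and $W$ misses the interior of $\Theta$ relative to $Z_0$. Indeed, a direction mapped into this interior would be tangent to a curve on which $\pi f$ is constant, and this curve would improve $f(\bar x)$. Separation gives a nonzero positive functional on $Z_0$ that vanishes on $W\cap Z_0$. Extend it by zero on $W$. This proves the first assertion.

If $Z$ is reflexive, every cone is CEL or thin by Corollary 3.2. If it is not, we use the construction of [17]. By James's theorem [13], there are bounded sequences $(z_k)\subset Z$ and $(z_j^*)\subset Z^*$ with $\langle z_j^*,z_k\rangle=1$ for $j\le k$ and $\langle z_j^*,z_k\rangle=0$ for $j>k$. After passing to subsequences and subtracting a weak\* limit, which vanishes on all $z_k$, we may assume that $(z_j^*)$ is weak\* null. The cone
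$$\Theta:=\{z\mid\langle z_j^*,z\rangle\ge0\ \text{for all }j\}$$
satisfies (H) with $\bar\theta=z_1$. It is not SNC, so it is not CEL.

For a compact set $K\subset Z$, the numbers $\varepsilon_j:=\sup_{i\ge j}|z_i^*|_K$ decrease to $0$. The vector $e:=\sum_k(\varepsilon_k-\varepsilon_{k+1})z_k$ satisfies $\langle z_j^*,e\rangle=\varepsilon_j$, so $K\subset[-e,e]$. Thus $d=0$, and $\Theta$ is not thin by Theorem 3.1. $\square$

Some control of the modulus of continuity is indispensable. The next argument is in the spirit of [9].

**Proposition 5.5 (necessity of regularity).** *Let $\Theta$ be any cone satisfying* (H). *The following sets are compactivorous:*

(i) *the costs in $C(\mathbb B_n;Z)$ for which $0$ is not a global Pareto maximizer;*

(ii) *the costs in $C^2(\mathbb B_n;Z)$ that have no strongly concave weighted sum.*

*Proof.* Let $\mathcal K$ be a nonempty compact set of costs. Take a continuous surjection $t\mapsto g_t$ from a Cantor set $\Delta\subset[1/4,1/2]$ onto $\mathcal K$. Let $u$ be the first coordinate vector of $\mathbb R^n$.

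For (i), choose a continuous $\psi\colon[-1,1]\to Z$ with $\psi(0)=0$ and $\psi(t)=\bar\theta+g_t(0)-g_t(tu)$ on $\Delta$. Then $f(x):=\psi(x_1)+g_t(x)$ satisfies $f(tu)-f(0)=\bar\theta$.

For (ii), choose a $C^2$ map $\psi$ with $\psi''(t)=-\partial_1^2g_t(tu)$ on $\Delta$. The same formula for $f$ gives $\partial_1^2f(tu)=0$. $\square$

**Example 5.6 (two nonsolid cones).** Consider the cost
$$f(x):=-x^2e+x\xi,\qquad x\in[-1,1],$$
with values in a sequence space ordered coordinatewise, where all $e_j>0$. For $\xi=0$, the origin is the only maximizer.

In $\ell^2$, apply Theorem 3.1(c) with $A=\{e\}$. One distribution of $\xi$, the same for all $e$, almost surely makes the ratios $\xi_j/e_j$ unbounded above and below. The $j$th objective has its unconstrained maximum at $\xi_j/(2e_j)$. Hence every point of $[-1,1]$ uniquely maximizes a positive combination of two objectives.

In $c_0$, every compact set of vectors $\xi$ satisfies $|\xi_j|\le e_j$ for a suitable $e$. For this $e$ and all these $\xi$, no point with $|x|>1/2$ is a maximizer. Both cones have empty interior and fail to be SNC, and thinness is what distinguishes them.

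## 6. Concluding remarks

For thin cones, the conventional sufficient condition holds at every feasible point of almost every $C^3$ problem on a finite-dimensional ball. In reflexive spaces this covers all cones that are not SNC. Particular models may of course lie in the exceptional set. For them, any condition that excludes a feasible point must use structure that arbitrarily small perturbations destroy, such as a common order bound for the derivatives of the cost.

The unification question of [4] is not resolved here for CEL cones. In that setting, conditions imposed only at points with the same cost as the candidate are not sufficient. Take $\Theta=\mathbb R^2_+$, $\Omega=[-1,3]$ and $f(x)=(x^2,x^2-x)$. The point $\bar x=-1$ is the only one with cost $(1,2)$, and it satisfies the hypotheses of [4, Corollary 4.3], yet $f(3)=(9,6)$. That corollary therefore needs an additional hypothesis. No result of [4] has been used above.

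Two further questions remain. The first is to describe the thin cones outside superreflexive spaces for which the measure in Theorem 3.1 can be Gaussian. The second is to find the counterpart of thinness when the ordering cone depends on the decision.
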